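# Active Learning for Graph Neural Networks: The Price of Not Knowing the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

FeatProp (Y. Wu et al., 2019) selects training nodes for a graph convolutional network by clustering propagated features. These stand in for the hidden representations of the trained network, which are unknown when the labels are bought. We ask how many labels this ignorance costs. A learner sees only the graph and its $d$-dimensional features. It must match the loss of every depth-$K$ network, up to a multiple of the $k$-medoids cost of that network's own hidden layers. For fixed $k\ge3$ and $K$, we prove that
$$d^{(k-1)^K}$$
labels are necessary and, up to logarithmic factors, sufficient. The upper bound uses one batch of queries, holds for arbitrary labels, and does not depend on the size of the graph, the widths or the weights. The lower bound holds for adaptive learners, already for width-two ReLU networks on $k$-regular graphs. The multiple can be reduced to $1+\varepsilon$ by paying an absolute constant factor in the exponent.

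## 1 Introduction

Clustering-based active learning rests on a simple observation. Suppose that a network fits the labels, and that an oracle reveals its last hidden representation. We can label $k$ medoids of that representation and copy each label across its cluster. The error is then at most the $k$-medoids cost times the Lipschitz constant of the read-out.

No such oracle exists, since good weights require labels. For graph convolutional networks (GCNs), Y. Wu et al. (2019) respond by deleting the weights and activations. They cluster $S^KX$, where $S$ is the normalized adjacency matrix and $X$ holds the features. Their analysis treats the ReLU gates as random, and it bounds the loss by the medoid cost of $S^KX$. That cost can differ greatly from the cost in the trained representation. The weights can remove irrelevant directions, and the activations can separate nodes that $S^KX$ merges.

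This raises a question. *Can a learner that does not know the weights still get a loss bound in terms of the trained representations, and with how many labels?* It is not clear that any budget independent of the graph suffices, because each choice of weights induces its own clusters. We show that such a budget exists, and we determine its exponent. Put $q=(k-1)^K$.

- We construct, from the graph and features alone, one subspace of dimension $\tilde O(d^q)$ that approximates the output of every depth-$K$ network. The error is proportional to the network's layerwise clustering cost.
- We deduce a one-step learner that uses $\tilde O(d^q)$ labels. A second learner uses $(kd)^{O(q)}$ labels and has leading constant $1+\varepsilon$.
- We show that $\Omega(d^q)$ labels are necessary, whatever the constant. We also show that no graph-independent budget works if only $S^KX$ and the last layer are charged.

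These results concern the number of labels. We make no claim about running time.

## 2 Related Works

**Active learning by clustering.** Sener and Savarese (2018) bound the loss by a covering radius, and Y. Wu et al. (2019) replace the radius by a medoid cost. Axiotis et al. (2024) estimate a loss up to a small multiple of the clustering cost of an embedding, and Cohen-Addad et al. (2026) give a low-rank analogue. Huang et al. (2024) choose one batch for several deep models. In all of these works, the representations in the bound are available to the selection rule. Ours are hidden from it.

**Agnostic active regression.** Linear $\ell_1$ regression in dimension $d$ takes $\tilde O(d/\varepsilon^2)$ labels (Chen and Dereziński, 2021; Parulekar et al., 2021). The closest nonlinear results concern single-index models $g(Zw)$ (Gajjar et al., 2023, 2024; Li and Tai, 2025). For an unknown Lipschitz link, In et al. (2026) obtain a $(1+\varepsilon)$-approximation with additive error $\varepsilon\|Zw\|_1$ from $O(d\varepsilon^{-2}\operatorname{polylog}n)$ labels.

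Our theorem allows any number of indices and layers. Even for one index, its additive term can vanish while $\|Zw\|_1$ is arbitrarily large. It necessarily uses more labels, so neither result implies the other. We know of no earlier label bound in terms of the clustering cost of unknown representations.

**Techniques.** We borrow the following ideas.

- Functions with few values are handled by the polynomial method, as for few-distance sets (Larman et al., 1977).
- Combining one-dimensional clusterings to serve many linear images appears in Har-Peled (2004). We choose the directions by a barycentric spanner (Awerbuch and Kleinberg, 2004).
- Lemma 2 is the standard bound for dissociated sets (see Tao and Vu, 2006).
- Sensitivities are due to Langberg and Schulman (2010), and Musco et al. (2022) bound them by subsampling. The related bounds for projective clustering depend on the number of points and the range of the coordinates (Tukan et al., 2022). We must avoid both dependences.
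- Our lower bounds end with the usual hidden-point argument (Dasgupta, 2004).

## 3 Preliminaries

The graph has node set $[n]$, adjacency matrix $A$, degree matrix $\Delta$ and features $X\in\mathbb R^{n\times d}$. The label vector $y\in\mathbb R^n$ is fixed and arbitrary. A learner sees the graph and $X$, queries at most $b$ labels, and outputs some $\hat y\in\mathbb R^n$. It is *one-step* if it chooses all its queries in advance.

We write $P_i$ for row $i$ of a matrix $P$, and $\|\cdot\|$ for the Euclidean norm. Logarithms have base two. For positive node weights $\omega$, put
$$\|P\|_\omega=\sum_i\omega_i\|P_i\|,\qquad \operatorname{opt}_k(P;\omega)=\min_{\mu_1,\dots,\mu_k}\sum_i\omega_i\min_a\|P_i-\mu_a\|.$$
The centers are unrestricted. Hence $\operatorname{opt}_k$ is at most the optimal $k$-medoids cost and at least half of it.

### 3.1 Graph Neural Network Framework

Let $S=(I+\Delta)^{-1/2}(A+I)(I+\Delta)^{-1/2}$. A depth-$K$ *network* $\mathcal M$ computes
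$$H^{(0)}=X\Theta,\qquad P^{(l)}=SH^{(l-1)},\qquad H^{(l)}=g_l(P^{(l)})\qquad(l=1,\dots,K).$$
Here $\Theta$ is any matrix with $d$ rows. Each $g_l$ is a 1-Lipschitz map between Euclidean spaces of any dimensions, applied to each row. The last map is real-valued, and $f_{\mathcal M}=H^{(K)}\in\mathbb R^n$ is the output.

Every ReLU GCN (Kipf and Welling, 2017) has this form, with $g_l(p)=\operatorname{ReLU}(p)\Theta_l$. Indeed, by homogeneity we can scale each $\Theta_l$ to spectral norm at most one and move the scale into $\Theta$. The last map may also include a softmax coordinate.

The *layerwise clustering cost* of $\mathcal M$ is
$$\Phi_k(\mathcal M)=\sum_{l=1}^K2^{K-l}\operatorname{opt}_k\big(P^{(l)};\omega^{(l)}\big),\qquad \omega^{(l)}=S^{K-l}\mathbf 1 .$$
The weight $\omega_i^{(l)}$ measures the influence of node $i$ on the output. These weights have average at most one, and they all equal one on a regular graph.

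## 4 Active Learning Strategy & Theoretical Analysis

Our target is the guarantee
$$\|y-\hat y\|_1\le(1+\varepsilon)\inf_{\mathcal M}\Big(\|y-f_{\mathcal M}\|_1+c_0\,\Phi_k(\mathcal M)\Big),\tag{1}$$
where the infimum runs over all depth-$K$ networks and $c_0$ depends only on $k,d,K$. Section 4.1 gives the selection rule and Section 4.2 its guarantee. Sections 4.3 and 4.4 give the lower bounds.

### 4.1 Node Selection via Subspace Propagation

We propagate a subspace of $\mathbb R^n$ through the graph. At each layer we replace it by a larger one that accounts for all weights and activations at once. The following statement makes this possible.

**Proposition 1.** *Let $Z\in\mathbb R^{n\times D}$, $\omega>0$, $k\ge3$ and $\lambda=\log(2kD)$. There are a subspace $V\subseteq\mathbb R^n$ and a vector $\rho>0$ with*
$$\dim V\le12k\lambda\,(5kD\lambda)^{k-1},\qquad \sum_i\omega_i\rho_i\le(2kD)^{O(k)},$$
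*such that the following holds. For every matrix $\Theta$ and every 1-Lipschitz map $g$, some matrix $B$ with columns in $V$ satisfies*
$$\|g(Z_i\Theta)-B_i\|\le\rho_i\operatorname{opt}_k(Z\Theta;\omega)\qquad\text{for all }i.$$

**Polynomials.** If $Z\Theta$ has only $k$ distinct rows, then $g(Z_i\Theta)$ is a polynomial of degree at most $k-1$ in $Z_i$. This explains the dimension, but polynomials in $Z$ do not prove the proposition. The points $0,\pm1,R,R+1/R$ on the line have 4-medoids cost $1/R$. Yet the fourth divided difference shows that, on these points, $\max(0,1-|t|)$ is at $\ell_1$ distance $1-o(1)$ from the cubics as $R\to\infty$.

**Integer coordinates.** We therefore first re-encode the nodes by vectors with entries in $\{-1,0,1\}$. An approximate clustering then gives approximate *integer* relations among its $k$ centers. These relations involve only $k$ unknown points, so a small movement of the centers makes all of them exact. The polynomial argument then applies. Appendix A has the details.

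> **Algorithm 1: Active Learning with Subspace Propagation**
>
> **Input:** $S$, $X$, depth $K$, number of clusters $k$, budget $b$.
> 1. Let $V_0$ be the column space of $X$.
> 2. For $l=1,\dots,K$, take a matrix $Z$ whose columns span $SV_{l-1}$. Let $V_l$ be the subspace of Proposition 1 for $Z$ and $\omega^{(l)}$.
> 3. Query $b$ nodes drawn according to the $\ell_1$ Lewis weights of $V_K$.
>
> **Output:** the importance-weighted least absolute deviations fit $\hat y\in V_K$.

### 4.2 Theoretical Analysis of the Loss Bound

**Theorem 1 (informal).** *Let $k\ge3$ and $q=(k-1)^K$. On every graph and for every label vector, a one-step learner achieves (1) with high probability*

*(a) with $c_0=(kd)^{O(q)}$, using $(kd\operatorname{polylog}(kd))^{q}\cdot\tilde O(\varepsilon^{-2})$ labels;*

*(b) with $c_0=1$, using $(kd)^{O(q)}\cdot\tilde O(\varepsilon^{-4})$ labels.*

Part (a) is Algorithm 1. Part (b) also searches over a finite list of corrections to $V_K$. Both are restated and proved in Appendix B.

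The proof uses only that $S$ is symmetric and nonnegative with positive diagonal. We may therefore take $K=1$ and replace $S$ by $S^m$. This covers simplified graph convolution (F. Wu et al., 2019) with any Lipschitz read-out. In that case $\Phi_k=\operatorname{opt}_k(S^mX\Theta;\mathbf 1)$, so part (b) recovers the oracle's bound from the introduction up to a factor $1+\varepsilon$. This cost is at most $\|\Theta\|_{\rm op}$ times the FeatProp objective with $k$ centers, and it can be arbitrarily smaller.

For $C$ classes, apply the theorem to each class indicator with the same queries, and predict the class with the largest score. Each mistake contributes at least one to the sum of the $C$ losses. The number of mistakes is thus at most the sum of the $C$ right-hand sides of (1).

### 4.3 Why not Fewer Labels

**Theorem 2.** *Let $k\ge3$, $q=(k-1)^K$ and $d\ge q+2$. There is a $k$-regular graph with features in $\{0,1\}^d$ on which every learner, adaptive or not, needs*
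$$b\ge\frac12\binom{d-1}{q}-1$$
*labels to achieve (1) with probability at least $1/2$. This holds for all finite $c_0$ and $\varepsilon$, even if $y$ is promised to be the output of a ReLU GCN of width two.*

For fixed $k$ and $K$, Theorem 1(a) is therefore optimal up to logarithmic factors in $d$. For a two-layer GCN, the answer to our question is $\tilde\Theta(d^{(k-1)^2})$. Theorem 1(b) has the optimal exponent up to an absolute constant whenever $d>q^2$.

### 4.4 Why not the Propagated Features or the Last Layer

One might hope to charge only the two representations that FeatProp and the core-set method cluster. For actual ReLU networks this is impossible.

**Theorem 3.** *For every $N\ge2$ there is a graph with $d=2$ and a family of $N$ label vectors with the following properties. The matrix $S^2X$ has two distinct rows. Each label vector is the output of a two-layer ReLU GCN for which $P^{(2)}$ has two distinct rows. Every learner that recovers each label vector with probability at least $1/2$ needs $N/2-1$ queries.*

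Both clustering costs vanish here, so a bound in terms of them would force exact recovery. This does not contradict the theorem of Y. Wu et al., which assumes random gates. Theorems 2 and 3 are proved in Appendix C, and both survive an additive $o(n)$ term in (1).

## 5 Conclusion

Choosing labels before the weights are known has a price that does not grow with the graph. Competing with $k$ clusters in each of $K$ hidden layers takes $\tilde\Theta(d^{(k-1)^K})$ labels. Our learners are not shown to be efficient, and their output need not be a GCN. We also leave open whether the sharp exponent and the constant $c_0=1$ can be achieved together.

## Broader Impact Statement

This work is theoretical and reports no experiments. Its worst-case budgets far exceed those used on citation benchmarks. They describe what a selection rule can guarantee, and should not be read as practical recommendations.

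## References

- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
- K. Axiotis et al. Data-efficient learning via clustering-based sensitivity sampling: foundation models and beyond. ICML, 2024.
- X. Chen, M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. COLT, 2021.
- V. Cohen-Addad, S. Kunapuli, V. Mirrokni, M. Nikdan, D. Woodruff, S. Zhou. Active learning with low-rank structure for data selection. arXiv:2606.16045, 2026.
- S. Dasgupta. Analysis of a greedy active learning strategy. NIPS, 2004.
- A. Gajjar, C. Hegde, C. Musco. Active learning for single neuron models with Lipschitz non-linearities. AISTATS, 2023.
- A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li, C. Musco. Agnostic active learning of single index models with linear sample complexity. COLT, 2024.
- S. Har-Peled. Clustering motion. Discrete Comput. Geom., 2004.
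- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.
- S.-J. Huang, Y. Li, Y. Sun, Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. ICLR, 2024.
- C. W. In, Y. Li, W. M. Tai, X. Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287, 2026.
- T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
- M. Langberg, L. Schulman. Universal $\varepsilon$-approximators for integrals. SODA, 2010.
- D. Larman, C. Rogers, J. Seidel. On two-distance sets in Euclidean space. Bull. London Math. Soc., 1977.
- Y. Li, W. M. Tai. Near-optimal active regression of single-index models. ICLR, 2025.
- C. Musco, C. Musco, D. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.
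- A. Parulekar, A. Parulekar, E. Price. L1 regression with Lewis weights subsampling. RANDOM, 2021.
- O. Sener, S. Savarese. Active learning for convolutional neural networks: a core-set approach. ICLR, 2018.
- T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
- M. Tukan, X. Wu, S. Zhou, V. Braverman, D. Feldman. New coresets for projective clustering and applications. AISTATS, 2022.
- F. Wu et al. Simplifying graph convolutional networks. ICML, 2019.
- Y. Wu, Y. Xu, A. Singh, Y. Yang, A. Dubrawski. Active learning for graph neural networks via node feature propagation. arXiv:1910.07567, 2019.

## A Proof of Proposition 1

The weights $\omega$ are fixed in this section, and we omit them from $\operatorname{opt}_k$. We will use the immediate inequality $\operatorname{opt}_k(P')\le\operatorname{opt}_k(P)+\|P-P'\|_\omega$.

### A.1 Boolean Coordinates

**Lemma 1.** *There are $U\in\{0,1\}^{n\times kD}$, $T\in\mathbb R^{kD\times D}$ and $\tau\ge0$ with $\sum_i\omega_i\tau_i\le D$ such that, for all $\Theta$ and $i$,*
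$$\|Z_i\Theta-U_iT\Theta\|\le\tau_i\operatorname{opt}_k(Z\Theta).$$

*Proof.* For $w\in\mathbb R^D$ put $N(w)=\operatorname{opt}_k(Zw)$. This is the minimum, over the finitely many assignments $a:[n]\to[k]$, of the seminorms
$$N_a(w)=\min_\mu\sum_i\omega_i|Z_iw-\mu_{a(i)}|.$$
Let $W_0$ be the span of $\{N=0\}$, and choose a basis $w_1,\dots,w_s$ of $W_0$ inside $\{N=0\}$.

Each set $\{N_a\le1\}$ is compact modulo $\ker N_a\subseteq W_0$. So the image of $\{N\le1\}$ in $\mathbb R^D/W_0$ is a compact neighborhood of zero. Choose $w_{s+1},\dots,w_D\in\{N\le1\}$ to maximize $|\det(w_1,\dots,w_D)|$. By Cramer's rule and homogeneity, every $w=\sum_r\alpha_rw_r$ satisfies $|\alpha_r|\le N(w)$ for $r>s$.

Write $Zw_r=v^r+e^r$, where $v^r$ takes at most $k$ values and $\|e^r\|_\omega=N(w_r)$. Thus $e^r=0$ for $r\le s$. Let the columns of $U$ be the indicators of the level sets of $v^1,\dots,v^D$, padded with zero columns. Choose $T$ with $UTw_r=v^r$ for all $r$, and put $\tau_i=\sum_r|e_i^r|$. Then $\sum_i\omega_i\tau_i\le D$, and
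$$|Z_iw-U_iTw|=\Big|\sum_{r>s}\alpha_re^r_i\Big|\le\tau_iN(w).$$

For a matrix $\Theta$, apply this to $w=\Theta\gamma$ with $\gamma$ a standard Gaussian vector, and take expectations. Every row vector $x$ has $\mathbb E|x\gamma|=\sqrt{2/\pi}\,\|x\|$. Projecting an optimal clustering of $Z\Theta$ onto $\gamma$ gives $\mathbb EN(\Theta\gamma)\le\sqrt{2/\pi}\operatorname{opt}_k(Z\Theta)$. The claim follows. ∎

### A.2 A Robust Interpolation Formula

Put $\psi(E)=4E\log(2E)$.

**Lemma 2.** *For any $u_1,\dots,u_n\in\{-1,0,1\}^E$ there is $J\subseteq[n]$ with $|J|\le\psi(E)$ such that each $u_t$ is a combination of $\{u_j:j\in J,\ j\le t\}$ with coefficients in $\{-1,0,1\}$.*

*Proof.* Scan the sequence, and add $t$ to $J$ whenever $u_t$ is not such a combination of the vectors already chosen. The $2^{|J|}$ subset sums of the chosen vectors are distinct. Otherwise, the last vector in a nontrivial vanishing signed sum would not have been chosen.

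Each coordinate of a subset sum takes at most $|J|+1$ values, so $2^{|J|}\le(|J|+1)^E$. The function $x/\log(x+1)$ is increasing, and it exceeds $E$ at $x=\psi(E)$ because $\psi(E)+1<(2E)^4$. ∎

For a given $E$, define
$$L=\psi(E)+1,\qquad m_k=\psi(L^{k-1}),\qquad \Lambda_k=(m_k+1)(kL^k+1).$$

**Lemma 3.** *For any row vectors $u_1,\dots,u_n\in\{0,1\}^E$ there are a set $J\subseteq[n]$ with $|J|\le m_k$ and coefficients $\beta_{tj}\in\{-1,0,1\}$, zero for $j>t$, with the following property. Let $t\in[n]$, and let $W$ be a matrix such that $u_1W,\dots,u_tW$ all lie within distance $\eta$ of a set of at most $k$ points. Then every 1-Lipschitz map $g$ satisfies*
$$\Big\|g(u_tW)-\sum_{j\in J}\beta_{tj}\,g(u_jW)\Big\|\le\Lambda_k\eta .$$

*Proof.* **Choosing the coefficients.** Lemma 2 gives a set $J_1$ with $|J_1|+1\le L$ and vectors $x_i\in\{-1,0,1\}^{J_1}$ such that
$$u_i=\sum_{r\in J_1}x_{ir}u_r,\qquad x_{ir}=0\text{ for }r>i.$$
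Apply Lemma 2 again, now to the tensors $(1,x_i)^{\otimes(k-1)}$. They have at most $L^{k-1}$ coordinates, all in $\{-1,0,1\}$. We obtain $J$ and $\beta$ such that
$$Q(x_t)=\sum_{j\in J}\beta_{tj}Q(x_j)\tag{2}$$
for every $t$ and every polynomial map $Q$ of degree at most $k-1$.

**Making the clustering exact.** Fix $t$ and $W$ as in the statement. Let $\mu$ be the matrix whose $k$ rows are the centers. For $i\le t$, choose $a(i)$ with $\|u_iW-\mu_{a(i)}\|\le\eta$. With $\mathbf e_a$ the standard basis rows, put
$$\nu_i=\mathbf e_{a(i)}-\sum_{r\in J_1,\,r\le t}x_{ir}\mathbf e_{a(r)}\in\mathbb Z^k\qquad(i\le t).$$
Then $\|\nu_i\|\le L$. Since $u_iW=\sum_rx_{ir}u_rW$, we also have $\|\nu_i\mu\|\le L\eta$.

Choose a maximal linearly independent subfamily $\nu^1,\dots,\nu^p$, so $p\le k$. Let $\zeta^1,\dots,\zeta^p$ be its dual basis within its span. The length of $\zeta^j$ is the volume spanned by the $\nu^i$ with $i\ne j$, divided by the volume spanned by all of them. The numerator is at most $L^{k-1}$. The denominator is at least one, because the Gram determinant is a positive integer. Therefore
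$$\mu'=\mu-\sum_{j=1}^p(\zeta^j)^\top(\nu^j\mu)$$
satisfies $\|\mu'_a-\mu_a\|\le kL^k\eta$ for all $a$, and $\nu_i\mu'=0$ for all $i\le t$.

**Interpolating.** The last identity says that the linear map $x\mapsto\sum_{r\in J_1,\,r\le t}x_r\mu'_{a(r)}$ sends $x_i$ to $\mu'_{a(i)}$ for every $i\le t$. On the at most $k$ points $\mu'_a$, the map $g$ agrees with a polynomial map of degree at most $k-1$. To see this, use Lagrange interpolation along a direction that separates the distinct points. Composing the two maps and using (2), we get
$$g(\mu'_{a(t)})=\sum_{j\in J,\,j\le t}\beta_{tj}\,g(\mu'_{a(j)}).$$
This identity has at most $m_k+1$ terms. Replacing $g(\mu'_{a(i)})$ by $g(u_iW)$ changes each of them by at most $(kL^k+1)\eta$. ∎

### A.3 Ordering the Nodes

Lemma 3 needs a bound on the largest distance in each prefix, whereas $\operatorname{opt}_k$ controls a sum. We bridge the two by ordering the nodes. Take $U$ from Lemma 1, so that $E=kD$, and define
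$$\sigma_i=\sup_{W,\ 1\le|\mathcal C|\le k}\ \frac{\operatorname{dist}(U_iW,\mathcal C)}{\sum_j\omega_j\operatorname{dist}(U_jW,\mathcal C)},$$
where the denominator is required to be positive. Clearly $0<\omega_i\sigma_i\le1$. Number the nodes so that $\sigma_1\le\dots\le\sigma_n$.

**Lemma 4.** *With $\Gamma=m_{k+1}+\Lambda_{k+1}$, we have $\sum_i\omega_i\sigma_i\le8\Gamma m_{k+1}$.*

*Proof.* For each $t$, choose $W_t$ and $\mathcal C_t$ so that $f_t(i)=\operatorname{dist}(U_iW_t,\mathcal C_t)$ satisfies
$$\sum_i\omega_if_t(i)=1,\qquad f_t(t)\ge\sigma_t/2.$$
Keep each node $i$ independently with probability $\omega_i\sigma_i/(4\Gamma)$. Let $\eta_t$ be the sum of $f_t(i)$ over the kept nodes $i<t$. By the ordering, $\mathbb E\eta_t\le\sigma_t/(4\Gamma)$.

Call $t$ *isolated* if it is kept and $\eta_t<\sigma_t/(2\Gamma)$. These two events are independent. By Markov's inequality, the expected number of isolated nodes is at least $\sum_t\omega_t\sigma_t/(8\Gamma)$.

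Now apply Lemma 3, with $k+1$ in place of $k$, to the kept subsequence. Suppose that an isolated node $t$ lies outside the resulting set $J$. Use the centers $\mathcal C_t\cup\{U_tW_t\}$, the radius $\eta_t$ and the map $g=\operatorname{dist}(\cdot,\mathcal C_t)$. Only indices $j<t$ occur in the sum, so
$$f_t(t)\le(m_{k+1}+\Lambda_{k+1})\,\eta_t<\sigma_t/2,$$
a contradiction. Hence there are never more than $m_{k+1}$ isolated nodes. ∎

*Proof of Proposition 1.* Apply Lemma 3 to all rows of $U$, in the above order. Let $V$ be spanned by the vectors $(\beta_{tj})_{t\in[n]}$ for $j\in J$. Since $L\le5kD\lambda\le(2kD)^3$,
$$\dim V\le m_k\le4L^{k-1}k\log L\le12k\lambda(5kD\lambda)^{k-1}.$$

Given $\Theta$ and $g$, put $W=T\Theta$, $\varphi=\operatorname{opt}_k(Z\Theta)$ and $B_t=\sum_{j\in J}\beta_{tj}g(U_jW)$. The columns of $B$ lie in $V$.

Lemma 1 gives $\operatorname{opt}_k(UW)\le(1+D)\varphi$. So for every $i\le t$, the point $U_iW$ is within $\sigma_t(1+D)\varphi$ of the optimal centers for $UW$. Lemmas 1 and 3 now yield
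$$\|g(Z_t\Theta)-B_t\|\le\rho_t\varphi,\qquad\text{where }\rho_t=\tau_t+(1+D)\Lambda_k\sigma_t .$$
The quantities $\Lambda_k$, $\Gamma$ and $m_{k+1}$ are all $(2kD)^{O(k)}$. By Lemma 4, so is $\sum_t\omega_t\rho_t$. ∎

## B Proof of Theorem 1

**Theorem 1 (restated).** *There is an absolute constant $c$ with the following property. Let $k\ge3$, $K\ge1$, $q=(k-1)^K$ and $\varepsilon,\delta\in(0,1/2)$. For every graph and every $X\in\mathbb R^{n\times d}$, there are one-step learners that, for each $y\in\mathbb R^n$, satisfy (1) with probability at least $1-\delta$, where*

*(a) $c_0=(kd)^{cq}$ and $b\le\big(kd\log^c(2kd)\big)^q\,\varepsilon^{-2}\log\frac1{\varepsilon\delta}$;*

*(b) $c_0=1$ and $b\le(kd)^{cq}\,\varepsilon^{-4}\log\frac1{\varepsilon\delta}$.*

All implied constants below are absolute. We abbreviate $\Phi=\Phi_k(\mathcal M)$.

### B.1 Proof of Part (a)

**Lemma 5.** *There are subspaces $V_l$ and vectors $\rho^{(l)}>0$, for $1\le l\le K$, with*
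$$\dim V_l\le\big(kd\log^{O(1)}(2kd)\big)^{(k-1)^l},\qquad M_l:=\sum_i\omega_i^{(l)}\rho_i^{(l)}\le(kd)^{O(q)},$$
*such that every network has matrices $B^{(l)}$, with columns in $V_l$, satisfying $\|H^{(l)}_i-B_i^{(l)}\|\le\rho_i^{(l)}\Phi$ for all $i$.*

*Proof.* Start with the column space $V_0$ of $X$, and with $d_0=d$, $\rho^{(0)}=0$ and $B^{(0)}=X\Theta$.

At layer $l$, let $Z$ have $d_{l-1}$ columns that span $SV_{l-1}$. Let $V_l$ and $\rho$ be given by Proposition 1 for $Z$ and $\omega^{(l)}$. Put $d_l=\max(1,\dim V_l)$.

For a given network, write $SB^{(l-1)}=Z\Theta'$. Since $S$ is nonnegative,
$$\|P_i^{(l)}-Z_i\Theta'\|\le(S\rho^{(l-1)})_i\,\Phi .$$
By symmetry of $S$, we have $\sum_i\omega_i^{(l)}(S\rho^{(l-1)})_i=M_{l-1}$. Thus $\operatorname{opt}_k(Z\Theta';\omega^{(l)})\le(1+M_{l-1})\Phi$. Proposition 1, applied to $\Theta'$ and $g_l$, gives the required $B^{(l)}$ with
$$\rho^{(l)}=S\rho^{(l-1)}+(1+M_{l-1})\rho .$$

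It remains to bound the sizes. Put $\lambda_l=\log(2kd_l)>2$. The dimension bound in Proposition 1, together with $\log(24k^2)\le4(k-1)$, gives
$$\lambda_l\le(k-1)(\lambda_{l-1}+7\log\lambda_{l-1}).$$
In particular $\lambda_l\le(8k)^l\lambda_0$. Substituting this into the logarithmic term yields
$$\frac{\lambda_l}{(k-1)^l}\le\lambda_0+7\sum_{j\ge0}\frac{j\log(8k)+\log\lambda_0}{(k-1)^j}=\lambda_0+O(\log\lambda_0),$$
which is the claimed bound on $\dim V_l$.

Finally, $1+M_l\le(1+M_{l-1})2^{O(k\lambda_{l-1})}$. Hence $\log(1+M_l)=O(k\sum_{j<K}\lambda_j)=O(q\lambda_0)$. ∎

Since $\omega^{(K)}=\mathbf 1$, every network satisfies
$$\min_{v\in V_K}\|y-v\|_1\le\|y-f_{\mathcal M}\|_1+M_K\Phi .$$
Applying Theorem 4 of Appendix D to $V_K$ proves part (a). ∎

### B.2 A Finite List of Corrections

Fix an integer $M=(kd)^{O(q)}$ that is at least $k^K$ and at least all $d_l$ and $M_l$.

**Lemma 6.** *There is a finite set $\mathcal R\subset\mathbb R^n$ with $\log|\mathcal R|\le M^{O(1)}\log(1/\varepsilon)$, whose members satisfy $|r_i|\le\rho_i^{(K)}$, such that every network has $v\in V_K$ and $r\in\mathcal R$ with*
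$$\|f_{\mathcal M}-v-\Phi r\|_1\le(1+\varepsilon)\Phi .$$

*Proof.* **Construction.** Put $\varepsilon'=2^{-K}\varepsilon$. We define finite families $\mathcal V_l$ of subspaces of dimension at most $2M$, starting with $\mathcal V_0=\{V_0\}$.

Let $V'\in\mathcal V_{l-1}$. Call $a:[n]\to[k]$ *admissible* if there are $k$ centers and a matrix $\tilde H$ with columns in $V'$ such that $a(i)$ is the center nearest to $(S\tilde H)_i$. Ties go to the smallest index. Let $\mathcal F(V')$ consist of the functions
$$i\mapsto\operatorname{clip}_{[-1,1]}\frac{s_{a(i)}-v_i}{\rho_i^{(l)}},\qquad a\text{ admissible},\ s\in\mathbb R^k,\ v\in V_l .$$

This class has pseudo-dimension $M^{O(1)}$. Indeed, the rows $(S\tilde H)_i$ are images, under one linear map, of fixed points $z_i\in\mathbb R^{\dim V'}$. Comparing the distances to two centers is then a halfspace test on $z_i$. By Sauer's lemma, any $m$ nodes carry at most $(m+1)^{k^2(2M+1)}$ admissible assignments. For each assignment, the functions before clipping form a linear space of dimension at most $2M$. They produce at most $(m+1)^{2M}$ patterns against fixed thresholds, and clipping does not increase this number. So a shattered set of size $m$ has $2^m\le(m+1)^{M^{O(1)}}$, which gives $m\le M^{O(1)}$.

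Apply Theorem 5 of Appendix D to $\mathcal F(V')$, with radius $\varepsilon'/(kM)$ and the measure proportional to $\omega_i^{(l)}\rho_i^{(l)}$. Multiply the members of the net coordinatewise by $\rho^{(l)}$. Let $\mathcal R_l$ be the union of the resulting sets over all $V'\in\mathcal V_{l-1}$. Then for each $u\in\mathcal F(V')$, the coordinatewise product $\rho^{(l)}u$ is within $\varepsilon'/k$ of $\mathcal R_l$ in the norm $\|\cdot\|_{\omega^{(l)}}$.

Let $\mathcal V_l$ consist of all spaces $V_l+\operatorname{span}(r^1,\dots,r^k)$ with $r^j\in\mathcal R_l$. We have
$$\log|\mathcal R_l|\le\log|\mathcal V_{l-1}|+M^{O(1)}\log(1/\varepsilon),\qquad\log|\mathcal V_l|\le k\log|\mathcal R_l|.$$
Since $k^K\le M$, the set $\mathcal R=\mathcal R_K$ has the stated size.

**Approximation.** Fix a network. If $\Phi=0$, then $f_{\mathcal M}\in V_K$ by Lemma 5, so assume $\Phi>0$. We construct matrices $\tilde H^{(l)}$, each with all its columns in one member of $\mathcal V_l$, and bound
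$$e_l=\|H^{(l)}-\tilde H^{(l)}\|_{\omega^{(l)}}.$$
Start with $\tilde H^{(0)}=H^{(0)}$.

Suppose that $\tilde H^{(l-1)}$ has columns in $V'\in\mathcal V_{l-1}$. Take optimal centers $\mu_a$ for $P^{(l)}$. Assign each node $i$ to the center $a(i)$ nearest to $(S\tilde H^{(l-1)})_i$, and put $Y_i=g_l(\mu_{a(i)})$. Since $\|P^{(l)}-S\tilde H^{(l-1)}\|_{\omega^{(l)}}\le e_{l-1}$, the triangle inequality gives
$$\|H^{(l)}-Y\|_{\omega^{(l)}}\le\operatorname{opt}_k(P^{(l)};\omega^{(l)})+2e_{l-1}.$$

Choose at most $k$ orthonormal rows $\xi_j$ whose span contains the rows of $Y$. For $l=K$, take just $\xi_1=1$. Put $v^j=B^{(l)}\xi_j^\top\in V_l$. By Lemma 5, the coordinate $\langle H_i^{(l)},\xi_j\rangle$ lies in the interval $v_i^j\pm\Phi\rho_i^{(l)}$. Clipping each $\langle Y_i,\xi_j\rangle$ to this interval therefore cannot increase the distance from $Y_i$ to $H_i^{(l)}$.

After clipping, the $j$-th coordinate equals $v^j+\Phi\rho^{(l)}u^j$ for some $u^j\in\mathcal F(V')$. Replace $\rho^{(l)}u^j$ by its nearest $r^j\in\mathcal R_l$, and set
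$$\tilde H^{(l)}=\sum_j(v^j+\Phi r^j)\,\xi_j .$$
Then $e_l\le\operatorname{opt}_k(P^{(l)};\omega^{(l)})+2e_{l-1}+\varepsilon'\Phi$. Unrolling gives $e_K\le\Phi+2^K\varepsilon'\Phi=(1+\varepsilon)\Phi$. ∎

### B.3 Proof of Part (b)

**The learner.** Write $V=V_K$ and $\rho=\rho^{(K)}$. Take an Auerbach basis $(v^j)$ of $(V,\|\cdot\|_1)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Put $\ell_i=\sum_j|v_i^j|$. Then $\sum_i\ell_i\le M$, and $|v_i|\le\ell_i\|v\|_1$ for all $v\in V$.

Draw nodes $i_1,\dots,i_b$ independently with probabilities $p_i\propto\ell_i+\rho_i$, and put $\|x\|_{\mathbf s}=\frac1b\sum_j|x_{i_j}|/p_{i_j}$. The learner minimizes
$$\|y-v-tr\|_{\mathbf s}+\varepsilon|t|\qquad\text{over }v\in V,\ t\in\mathbb R,\ r\in\mathcal R,$$
and returns $\hat y=v+tr$.

Let $(v^*,t^*,r^*)$ minimize the same objective with $\|\cdot\|_1$ in place of $\|\cdot\|_{\mathbf s}$, and call its value $\mathrm{OPT}$. Both minima exist, since each is the best of finitely many linear programs. By Lemma 6, every network satisfies
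$$\mathrm{OPT}\le\|y-f_{\mathcal M}\|_1+(1+2\varepsilon)\Phi.\tag{3}$$

**Concentration.** As in linear $\ell_1$ regression, we control differences of losses, so that large labels cancel. Put $z=y-v^*-t^*r^*$ and fix $r\in\mathcal R$. For $\theta=(v,t,u)\in V\times\mathbb R^2$, define
$$x_\theta=v+tr+ur^*,\qquad|\theta|=\|x_\theta\|_1+\varepsilon|t|+\varepsilon|u|,$$
$$\mathcal E(\theta)=\|z-x_\theta\|_1-\|z\|_1+\varepsilon\big(|t|+|t^*+u|-|t^*|\big).$$
Define $\hat{\mathcal E}$ in the same way using $\|\cdot\|_{\mathbf s}$. Here $|\cdot|$ is a norm. Both functions are convex and vanish at zero, and $\mathcal E(\theta)\ge|\theta|-2\,\mathrm{OPT}$. At $\theta=(v-v^*,t,-t^*)$, they equal the true and the empirical excess objective of the candidate $(v,t,r)$ over $(v^*,t^*,r^*)$.

Since $\|r\|_1,\|r^*\|_1\le M$ and $\ell_i+\rho_i\le2Mp_i$, we have
$$|(x_\theta)_i|\le\ell_i\big(\|x_\theta\|_1+M(|t|+|u|)\big)+\rho_i(|t|+|u|)\le\kappa p_i|\theta|,\qquad\kappa=2M^2/\varepsilon .$$
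So $\hat{\mathcal E}(\theta)-\mathcal E(\theta)$ is a centered average of $b$ independent variables, each bounded by $\kappa|\theta|$ before centering. It is also $(\kappa+1)$-Lipschitz in $\theta$.

Let $R=3\,\mathrm{OPT}$ if $\mathrm{OPT}>0$, and $R=1$ otherwise. The ball $|\theta|\le R$ has a net of mesh $\varepsilon R/(6(\kappa+1))$ and size at most $(1+12(\kappa+1)/\varepsilon)^{M+2}$. By Hoeffding's inequality, the deviation at a given net point exceeds $\varepsilon R/6$ with probability at most $2\exp(-b\varepsilon^2/(72\kappa^2))$.

Take a union bound over the net and over $r\in\mathcal R$. For $b=M^{O(1)}\varepsilon^{-4}\log\frac1{\varepsilon\delta}$, with probability at least $1-\delta$,
$$|\hat{\mathcal E}(\theta)-\mathcal E(\theta)|\le\varepsilon R/3\qquad\text{for all }r\in\mathcal R\text{ and }|\theta|\le R.$$

**Conclusion.** On the sphere $|\theta|=R$ we have $\mathcal E\ge R/3$, and hence $\hat{\mathcal E}>0$. By convexity, $\hat{\mathcal E}>0$ outside the ball as well. The learner's choice has $\hat{\mathcal E}\le0$, so it lies in the ball.

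If $\mathrm{OPT}>0$, its true excess is therefore at most $\varepsilon\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, then $z=0$ and $t^*=0$, so $\hat{\mathcal E}$ is positively homogeneous and the learner's $\theta$ is zero. In both cases $\|y-\hat y\|_1\le(1+\varepsilon)\mathrm{OPT}$. Combining this with (3) and replacing $\varepsilon$ by $\varepsilon/4$ proves part (b). ∎

## C Proofs of Theorems 2 and 3

Both proofs use the same observation. Suppose that $y$ is uniform over $N$ nonzero $0/1$ vectors with disjoint supports. Fix the learner's random bits, and run it with every query answered by zero. It touches at most $b$ supports, and it behaves identically on all untouched vectors. So it outputs $y$ with probability at most $(b+1)/N$. Exact recovery with probability $1/2$ thus requires $b\ge N/2-1$.

*Proof of Theorem 2.* **The graph.** For each $q$-element set $F\subseteq[d-1]$, take a complete $(k-1)$-ary tree of height $K$, and name its $q$ leaves by the elements of $F$. Make $2k$ copies of this tree, and call one of them *primary*. Join the $2k$ copies of each leaf by two disjoint $k$-cliques. Join the $2k$ copies of the root by a perfect matching.

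The disjoint union over all $F$ is $k$-regular. Hence $S=(A+I)/(k+1)$ and $S\mathbf 1=\mathbf 1$. Feature $d$ equals one everywhere. For $j<d$, feature $j$ is the indicator of the primary leaves named $j$.

**The networks.** Fix a $q$-element set $F^*$. Let $h_l$ be the indicator of the primary nodes of height $l$ all of whose leaves have names in $F^*$. Then $h_0$ is the sum of the features indexed by $F^*$. The vector $h_K$ is the indicator of one node, the primary root of the tree for $F^*$.

The entry $((k+1)Sh_{l-1})_i$ counts the nodes marked by $h_{l-1}$ in the closed neighborhood of $i$. If $i$ is primary and has height $l$, this count is at most $k-1$, with equality exactly when $i$ is marked by $h_l$. Every other closed neighborhood contains at most one primary node of height $l-1$. Since $k\ge3$, it follows that
$$(h_l,\ \mathbf 1)=\operatorname{ReLU}\big((k+1)Sh_{l-1}-(k-2)S\mathbf 1,\ \ S\mathbf 1\big).$$

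This is a ReLU GCN of width two without biases. Each of its pre-activation matrices has at most $k$ distinct rows, and this remains true after the rescaling of Section 3.1. So $\Phi_k=0$, and for $y=h_K$ the guarantee (1) forces $\hat y=y$. The observation above, with $N=\binom{d-1}q$, completes the proof. ∎

*Proof of Theorem 3.* Take the disjoint union of the complete bipartite graphs $K_{a,a}$ for $a=2,\dots,N+1$. Let $u$ equal $+1$ on one side of each component and $-1$ on the other. Put $t_a=(a+1)/(a-1)$. On component $a$ we have $S\mathbf 1=\mathbf 1$ and $Su=-u/t_a$. Give this component the features $X=(\mathbf 1,t_a^2u)$. Then
$$SX=(\mathbf 1,-t_au),\qquad S^2X=(\mathbf 1,u).$$

The numbers $t_a$ are distinct and positive. So for any $a^*$, a sum of two narrow hat functions equals one at $\pm t_{a^*}$ and zero at every other $\pm t_a$. This sum is a linear combination of six ReLUs, whose biases are supplied by the constant feature.

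A first layer of width six, followed by a linear map, thus produces the indicator of component $a^*$. Both $S$ and ReLU fix this indicator, so it is the second pre-activation and also the output. The $N$ indicators have disjoint supports, and the observation applies. ∎

**Additive error.** In either construction, take $m$ disjoint copies of the graph. The label vectors then have disjoint supports of size at least $m$. Any single output is at $\ell_1$ distance less than $m$ from at most one of them. As $m/n$ is constant, both lower bounds persist for large $m$ if an additive $o(n)$ is allowed in (1).

## D Quoted Results

Besides Hoeffding's inequality and the lemmas of Sauer and Auerbach, we use the following two results.

**Theorem 4 (Parulekar et al., 2021).** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $m\ge1$, and let $\varepsilon,\delta\in(0,1/2)$. There is $b=O(m\varepsilon^{-2}\log\frac m{\varepsilon\delta})$ with the following property. Draw $b$ indices independently, with probabilities $p_i$ proportional to the $\ell_1$ Lewis weights of $V$. For each fixed $y$, with probability at least $1-\delta$, the minimizer $\hat y\in V$ of $\sum_j|y_{i_j}-\hat y_{i_j}|/p_{i_j}$ satisfies*
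$$\|y-\hat y\|_1\le(1+\varepsilon)\min_{v\in V}\|y-v\|_1 .$$

**Theorem 5 (Haussler, 1995).** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions on a finite set, with pseudo-dimension at most $m$. For every probability measure and every $\eta\in(0,1)$, the class contains an $\eta$-net of itself in $L_1$ of size at most $e(m+1)(4e/\eta)^m$.*
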